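# The Computational Power of Discrete Hopfield Nets of a Given Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a Turing machine with $n$ input bits, $S$ bits of work space, running time $T$ and $A$ bits of read-only advice can be simulated by a discrete Hopfield net with

$$(1+o(1))\bigl(n+S+\log_2T+(2A)^{1/3}\bigr)$$

units, and that neither the exponent nor the constant in the last term can be lowered. The nets are synchronous, may have hidden units and self-connections, and are restricted neither in weights nor in convergence time. It follows that for $s(n)\ge n$, Hopfield nets of size $O(s)$ recognize exactly the languages decidable in space $O(s)$ with $O(s^3)$ advice bits. This refines Orponen's theorem that polynomial size gives PSPACE/poly. It also follows that for almost all Boolean functions of $n$ variables the smallest Hopfield net has $(1+o(1))2^{(n+1)/3}$ units, which is $2^{1/3}+o(1)$ times as many as the smallest asymmetric net.

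## 1 Introduction

We study how much a discrete Hopfield net (Hopfield 1982) with a given number of units can compute. Such a net consists of binary threshold units joined by symmetric weights. An input is placed on some of the units, all units are updated in parallel, and the answer is read once the state is stable. We allow hidden units, self-connections and arbitrary integer weights. Convergence time is unrestricted unless we say otherwise.

Orponen (1996) proved that Hopfield nets of polynomial size recognize exactly PSPACE/poly, the languages decidable in polynomial space with polynomial advice (Karp and Lipton 1982). He simulated a Turing machine by an asymmetric net, and that net by a symmetric one driven by the counter of Goles and Martínez (1989). Šíma *et al.* (2000) improved the second step: a convergent asymmetric net of $s$ units can be simulated by a Hopfield net of $6s+2$ units.

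These results leave a polynomial gap, which comes from the advice. Orponen's construction spends a unit on each of the $A$ advice bits. One can do better with a feedforward threshold circuit, for which $\Theta(\sqrt{A/\log A})$ gates are necessary and sufficient to hold an arbitrary table of $A$ bits (Nechiporuk 1964; Lupanov 1973). For work space $S$ this gives Hopfield nets of size $O(n+S+\sqrt{A/\log A})$, the best bound we know how to obtain from published results.

Counting leaves room for more, since asymmetric nets of $s$ units have $2^{(1+o(1))s^3}$ different transition maps (Zuev 1989; Baldi and Vershynin 2018). But a count of transition maps does not show that a net can read the information in its own weights. Symmetric nets face two further obstacles. Each weight is shared by two units, and all the work of reading must be paid for by a decrease of the Liapunov function. The general simulations above deal with these obstacles by copying the units and adding a separate counter, and so lose a constant factor.

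In this paper we close the gap, including the constant. Our main result, Theorem 6.1, is that a machine running in time $T$ can be simulated by a Hopfield net of size

$$(1+o(1))\bigl(n+S+\log T+(2A)^{1/3}\bigr).$$

Conversely, a Hopfield net of size $s$ can be simulated in space $O(s)$ with $(1/2+o(1))s^3$ advice bits, so the last term is optimal. We do not claim optimality for the coefficients of $S$ and $\log T$. We obtain a characterization of the nets of size $O(s)$ for every $s(n)\ge n$, the asymptotic size needed for almost all Boolean functions, and a size hierarchy. We also obtain what appears to be the first proof that symmetry must cost a constant factor in size: the factor 6 of Šíma *et al.* cannot be replaced by anything below $2^{1/3}$. The optimal construction has a slowdown exponential in $A^{1/3}$. If $(2A)^{1/3}$ is relaxed to $O(A^{1/3})$, a polynomial slowdown suffices.

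The idea is to let one set of units serve three purposes. Their mutual weights hold the advice, each weight accounting for one state in which the weighted input of some unit is exactly zero (Section 5). The units run through their states in search of these zeros. Finally, this enumeration is itself the counter that drives the net (Section 4).

The clocking of an asymmetric subnet follows Hartley and Szu (1987), Orponen (1996) and Šíma *et al.* (2000). The quadratic penalties are in the manner of Hopfield and Tank (1985), and unwanted zeros are excluded by adapting an argument of Odlyzko (1988). For general background, see the survey by Šíma and Orponen (2003).

## 2 Preliminaries

A *net* of size $s$ has units $1,\dots,s$, integer weights $w_{ij}$ and integer thresholds $h_i$. In state $y\in\{0,1\}^s$, the *field* of unit $i$ is $\sum_jw_{ij}y_j-h_i$. In one update, all units with nonnegative field become 1 and all others become 0. A *Hopfield net* is a net with $w_{ij}=w_{ji}$.

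Initially the first $n$ units hold the input, and the others have fixed values. The input is accepted if the net reaches a fixed point in which a designated output unit is 1. A language is recognized in size $s(n)$ if, for each $n$, some net of size at most $s(n)$ accepts exactly its words of length $n$. All the nets we construct reach a fixed point on every input.

A quadratic polynomial $\Phi$ in the unit states, reduced by $y_i^2=y_i$, specifies symmetric weights and thresholds: $w_{ij}$ is the coefficient of $y_iy_j$, and $-h_i$ is that of $y_i$. Its contribution to the field of unit $i$ is $\Phi|_{y_i=1}-\Phi|_{y_i=0}$. When a construction gives several contributions to a weight or threshold, they are added.

Our Turing machines are deterministic. They have two-way read-only tapes for the input and the advice, and a binary work tape. The advice depends only on the input length, and only the work tape counts as space. We write $\mathrm{SPACE}(O(s))/O(a)$ for the languages decided in space $O(s(n))$ with $O(a(n))$ advice bits, and $\mathrm{HOP}(O(s))$ for those recognized by Hopfield nets of size $O(s(n))$. We use the standard fact that a machine working on $b$ tape squares can be run by an asymmetric net of $O(b)$ units with constant slowdown (Orponen 1996, Section 3). Logarithms are binary.

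## 3 Simulating Nets with Turing Machines

We begin with the easy direction. It uses the classical description of threshold functions by vertices of polyhedra (Muroga *et al.* 1961).

**Theorem 3.1** *There is a fixed Turing machine that, for any Hopfield net of size $s$, decides the set accepted by the net in space $O(s)$, given suitable advice of length $s^3/2+O(s^2\log s)$. The same holds for arbitrary nets with advice of length $s^3+O(s^2\log s)$.*

*Proof.* Regard the weights and thresholds as $d$ real unknowns, where $d=s(s+1)/2+s$ in the symmetric case and $d=s^2+s$ in general. For each unit and each state, require the field to be $\ge0$ or $\le-1$, whichever holds in the given net.

These constraints define a nonempty polyhedron, all of whose points have the same transition map. It contains no line, because the fields determine all the unknowns. Hence it has a vertex $B^{-1}b$, given by $d$ independent tight constraints. Each constraint is named by $s+O(\log s)$ bits. The advice lists these constraints, together with $s$, the initial values and the output unit.

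At the vertex, a field with coefficient row $a$ has the value

$$aB^{-1}b=-\det\begin{pmatrix}B&b\\a&0\end{pmatrix}\Big/\det B .$$

The entries lie in $\{0,\pm1\}$ and can be found from the advice and the current state in space $O(\log s)$. Such determinants can be computed in space $O(\log^2s)$ (Borodin 1977; Borodin *et al.* 1983). The machine therefore needs only two state vectors, this additional space, and a counter with which it rejects if no fixed point is reached in $2^s$ updates. □

In particular, Hopfield nets of size at most $s$ accept at most

$$2^{s^3/2+O(s^2\log s)}\tag{1}$$

different subsets of $\{0,1\}^n$. For arbitrary nets the bound is $2^{s^3+O(s^2\log s)}$.

## 4 Simulating Register Programs with Symmetric Nets

We next introduce a device whose memory can be built into a symmetric net at essentially one unit per bit.

Let $k\ge6$ be even. A $k$-bit word is *balanced* if it has $k/2$ ones. Words are compared as binary numbers. A *register* $X$ consists of *cells* $1,\dots,K$, each holding a balanced word. Cells $1,\dots,K_0$, where $K_0\ge2$, are *counter cells*, and the rest are *memory cells*. We fix an integer matrix $D$ with zero diagonal, indexed by the $kK$ bit positions, and put

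$$d_i(X)=\sum_jD_{ij}X_j .$$

A *register program* is a fixed Turing machine with $k^{O(1)}$ work space and four additional instructions, each counting as one step.

- READ copies a cell, or one of the $\lceil n/k\rceil$ consecutive segments of at most $k$ input bits, to the work tape.
- WRITE puts a balanced word in a memory cell.
- RAISE replaces the pair (cell $h$, cell $h-1$), where $2\le h\le K_0$, by a lexicographically larger pair of balanced words.
- PROBE tells whether $d_i(X)=0$, for a position $i$ with $X_i=0$.

The initial contents of the register and the work tape are arbitrary but independent of the input.

**Theorem 4.1** *Let $k\ge\log(n+K)$. Suppose that a register program halts with a one-bit answer on every input of length $n$, and never makes $2^{k/2}$ consecutive steps without a RAISE. Then its answer is computed by a net of size*

$$n+kK+O(K+n/k)+k^{O(1)},$$

*using $k^{O(1)}$ updates per step. If $D$ is symmetric, this is a Hopfield net.*

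*Proof.* We first recast the program as a protocol followed by a small asymmetric controller. We then build a net that enforces the protocol, and verify its behavior.

**The protocol.** Add a cell 0, initially holding the smallest balanced word, and extend $D$ to it by zeros. Put

$$\mathrm{val}(X)=\sum_{h=0}^{K_0}2^{kh}\cdot(\text{the number in cell }h).$$

For $2\le h\le K$, the *window* $W_h$ consists of cells $0$, $h-1$ and $h$. Let $v_h(X)$ be their contribution to $\mathrm{val}(X)$, a linear form in $3k$ bits. Add a string $Y$ of $3k$ bits, initially with $3k/2$ ones, and let $v_h(Y)$ be the same form evaluated on $Y$.

The cells and $Y$ are called *blocks*. The *excess* $L_B$ of a block $B$ is its number of ones minus half its length. There are also *flags* $\pi_2,\dots,\pi_K$, *out* and *stop*, all initially 0. The bits of the blocks, the flags and the input bits are the *stored bits*.

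Time is divided into rounds, each with two phases of $q$ controller steps. In the first phase, $Y$ is the only *unlocked* block. In the second, the unlocked blocks are the cells of the window $W_h$ with $\pi_h=1$. In each step the controller may issue at most one of the following commands.

- In an unlocked block of excess 0, it may *set* a zero bit to 1. If the bit is a register bit $X_i$, it may instead apply a *weak test* or a *strict test*. These turn the bit on exactly if $d_i(X)\ge0$ or $d_i(X)\ge1$, respectively.
- In an unlocked block of excess 1, it may *clear* a one bit to 0.
- In the first phase, it may set or clear a flag.

Every round but the last must obey three rules.

1. At the end of each phase all excesses are 0.
2. At the end of the first phase exactly one $\pi_h$ is 1, and $Y$ is a copy of $W_h$.
3. The second phase increases $\mathrm{val}(X)$.

The last round has only a first phase. In it the controller clears the flag $\pi_h$ that is on, writes the answer to *out*, and sets *stop*.

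One program step is carried out in each round, as follows. The controller selects a window containing the cells to be changed or probed, or $W_2$ if there are none, and copies it to $Y$. It can rewrite any unlocked block by alternating set and clear commands. For a PROBE it applies both tests, after each one reading the cell and clearing the bit if it has turned on. In a RAISE round it also resets cell 0 to the smallest balanced word. This loses less than $2^k$ in value, while the RAISE gains at least $2^k$. In every other round it replaces cell 0 by the next larger balanced word. Such a word exists, since $\binom{k}{k/2}\ge2^{k/2}$. Thus all three rules are obeyed.

The controller is an asymmetric net $\mathcal C$ whose units may also receive edges from the stored bits. For each cell and each input segment it has one comparison unit. This unit fires if the cell or segment is named by a binary selector in $\mathcal C$, and its value is at least a $k$-bit number held in $\mathcal C$. With large weights on the selector, this is a threshold function. One more unit takes the OR of the comparisons, so any cell or segment can be read by binary search.

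Give the stored bits distinct addresses of $\ell=O(k)$ bits. Commands are issued as one-step pulses on $2\ell+3$ units of $\mathcal C$, called *lines*, in a format given below. Apart from the comparisons, each phase is a computation of time and space $k^{O(1)}$. We may therefore take $q=k^{O(1)}$, and let $\mathcal C$ count steps and wait until each phase ends. Then $\mathcal C$ has $r=O(K+n/k)+k^{O(1)}$ units.

**The net.** Put $p=3q$. The units are the stored bits, three *layers* $0,1,2$ each containing a copy of every unit of $\mathcal C$, a *ring* $z_0,\dots,z_{2p-1}$ indexed modulo $2p$, and *switches* $u_2,\dots,u_K$. The output unit is *out*. Every edge below is symmetric, except possibly those given by $D$.

*(a) Reading.* The register bits are joined by the weights $D_{ij}$. A unit in layer 1 has the threshold and the incoming weights that it has in $\mathcal C$, with the edges coming from layer 0 and from the stored bits. Choose an even integer $G$ such that $G/2-1$ exceeds the total absolute weight so far entering any stored bit.

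*(b) Commands.* Each stored bit gets a self-connection $2\ell G$ and threshold $\ell G$. The lines act through their copies in layer 0. For $1\le j\le\ell$ and $b\in\{0,1\}$, one line is joined with weight $G$ to every stored bit whose $j$th address bit is $b$. To *present* an address is to turn on the corresponding $\ell$ lines. The other three lines are joined to all stored bits, with weights $G/2$, $-1$ and $-(\ell+\frac12)G$. Commands are encoded as follows.

| Command | Address presented | Weight of the extra line turned on |
|---|---|---|
| set | that of the bit | $G/2$ |
| weak test | that of the bit | none |
| strict test | that of the bit | $-1$ |
| clear | its bitwise complement | $-(\ell+\frac12)G$ |

*(c) Layers.* Let $E$ exceed the total absolute weight in (b) at any line. Join corresponding units of layers 1 and 2, and of layers 2 and 0, with weight $2E$. Give the units of layers 2 and 0 threshold $E$. Next let $\Gamma$ exceed, at every layer unit, the sum of the absolute values of its weights and threshold so far. Raise all layer thresholds by $\Gamma$, and join $z_\tau$ with weight $\Gamma$ to every unit of layer $(\tau+1)\bmod3$.

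*(d) Ring.* Let $R>\Gamma r$. Join $z_{\tau-1}$ to $z_\tau$ with weight $I_\tau=2R\,(p-(\tau\bmod p))$, and give $z_\tau$ threshold $I_\tau-R$.

*(e) Locks and drive.* Put $C=6Rp$, $Q=2^{k(K+1)+1}C$ and $U=\sum_hu_h$. Let $o_Y=1-U$, and for a cell $B$ let $o_B=\sum_{h:\,B\in W_h}u_h$. Let

$$J_\tau=\begin{cases}0&\text{if }\tau\bmod p=0,\\4Q&\text{if }1\le\tau\bmod p\le p-2,\\2Rp&\text{if }\tau\bmod p=p-1.\end{cases}$$

Add the weights and thresholds of the quadratic polynomial

$$\begin{aligned}\Phi={}&C\Bigl(\mathrm{val}(X)+\sum_hu_h\bigl(v_h(Y)-v_h(X)+\tfrac12\bigr)\Bigr)-Q\sum_BL_B(L_B-o_B)\\&-8Q\sum_hu_h(1-\pi_h)-U\sum_{\tau<p}J_\tau z_\tau-(1-U)\sum_{\tau\ge p}J_\tau z_\tau-8Q\cdot\mathit{stop}\cdot z_{p-1}.\end{aligned}$$

Informally, turning on $u_h$ hands the value of a window over to its copy, so that the window can be rewritten at no cost. The increase in value is collected when $u_h$ turns off.

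Initially $z_0$ is on and layer 0 holds the initial state of $\mathcal C$. All other ring units and layers, and all switches, are off. The size of the net is as claimed.

**Verification.** We prove the following by induction on the time $t$, up to position $p-2$ of the last round. Here $\tau=t\bmod 2p$, and the first phase is $\tau<p$.

- The only active ring unit is $z_\tau$.
- Only layer $t\bmod3$ can contain active units, and at time $3t'$ layer 0 holds the state of $\mathcal C$ after $t'$ steps.
- The stored bits have changed exactly as commanded.
- All switches are 0 in a first phase, and $u_h=\pi_h$ for all $h$ in a second phase.

By the last assertion, $o_B$ is 1 for unlocked blocks and 0 for locked ones. Locked blocks have excess 0, and unlocked blocks have excess 0 or 1. Commands are issued when $\tau\bmod p\in\{0,3,\dots,p-3\}$ and take effect one update later. So the stored bits have their end-of-phase values both when $\tau\bmod p=p-1$ and at the following time.

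*Layers.* The active ring unit cancels the added threshold $\Gamma$ in layer $(t+1)\bmod3$. The other two layers are forced to 0. The enabled layer receives nothing from its successor, which is off. Hence layer 1 computes one step of $\mathcal C$, layer 2 copies layer 1, and layer 0 copies layer 2. In the last case the input from the stored bits is smaller in absolute value than the margin $E$.

*Ring.* The layers contribute a number in $[0,R)$ to the field of a ring unit $z_\sigma$, and $\Phi$ contributes at most 0.

If $\sigma=\tau+1$, then (d) contributes $R$. The $J$-term vanishes, because either $J_\sigma=0$ or $\sigma$ belongs to the current phase. So $z_\sigma$ turns on, except when $\sigma=p-1$ and $\mathit{stop}=1$.

If $\sigma=\tau-1$ and $\sigma\bmod p\ne p-1$, then (d) contributes $-R$. If $\sigma=\tau-1$ and $\sigma\bmod p=p-1$, then (d) contributes $2Rp-R$, but the phase has just changed, so the $J$-term contributes $-2Rp$. For all remaining $\sigma$, (d) contributes at most $-R$. In each of these cases the field is negative.

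*Stored bits.* We first show that $\Phi$ contributes 0 to a bit that may be commanded, and otherwise contributes either 0 or an amount favoring the bit's present value.

For a bit with value $x$ in block $B$, the penalty term contributes

$$Q(2x-1-2L_B+o_B).$$

If $B$ is locked, this equals $Q(2x-1)$ and outweighs the $C$-term, which contributes less than $Q/2$ in absolute value. If $B$ is unlocked, the $C$-term contributes 0 and the penalty contributes $2Q(x-L_B)$. This vanishes when $x=L_B$, which is the condition for a command, and favors $x$ otherwise.

A flag $\pi_h$ receives $8Qu_h$, which is nonzero only in a second phase with $\pi_h=1$. The flag *stop* receives $-8Qz_{p-1}$, which is nonzero only when *stop* is 0 and no command is being issued. The flag *out* and the input bits do not occur in $\Phi$.

The rest of the field of a stored bit is

$$\ell G(2x-1)+\mu G+e+\delta .$$

Here $\mu$ counts the active address lines joined to the bit, $e$ is the weight of the active extra line (or 0), and $\delta$ comes from (a), so that $|\delta|<G/2-1$. Without a command, $\mu=e=0$ and the bit keeps its value.

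For a set or a test, $\mu=\ell$ at the addressed bit and $\mu\le\ell-1$ elsewhere, so all other bits keep their values. The addressed zero bit has field $e+\delta$, which is positive for a set. Layer 1 is off when a command is issued, so at $X_i$ we have exactly $\delta=d_i(X)$. Both tests therefore act as specified.

For a clear, zero bits have negative field. One bits have field $(\mu-\frac12)G+\delta$, which is negative exactly when $\mu=0$, that is, at the addressed bit.

*Switches.* The field of $u_h$ is

$$C\bigl(v_h(Y)-v_h(X)+\tfrac12\bigr)+Q\Bigl(\sum_{B\in W_h}L_B-L_Y\Bigr)-8Q(1-\pi_h)\mp J_\tau,$$

with the minus sign in the first phase. The first two terms together lie strictly between $-4Q$ and $4Q$, and $J_\tau\le4Q$. So the field is negative if $\pi_h=0$. If $\pi_h=1$, rules 1–3 give the following.

| $\tau$ | Field | Next value of $u_h$ |
|---|---|---|
| $1,\dots,p-2$ | $<0$ | 0 |
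| $p-1$ | $C/2-2Rp>0$ | 1 |
| $p$ | $C/2$ | 1 |
| $p+1,\dots,2p-2$ | $>0$ | 1 |
| $2p-1$ | $\le-C/2+2Rp<0$ | 0 |
| $0$ | $\le-C/2$ | 0 |

The last row does not arise at time 0, when all flags are 0. This completes the induction.

At position $p-2$ of the last round, *stop* is 1 and all $\pi_h$ are 0. One update later the ring is off, and after one more the layers are off. No further command is issued, the switches stay off, and the stored bits keep their values. The net has reached a fixed point with the answer in *out*. □

## 5 Storing Advice in Symmetric Weights

We now choose $D$ so that PROBE instructions can recover almost $N$ bits from each weight among $N$ register bits.

Call a balanced word a *digit* if it is not the smallest balanced word. Take $F\ge3$ *main cells*, with $N=kF$ *main positions* in all. Take also enough *tag cells* to hold an *index* of $\lceil\log N\rceil$ bits and $\rho=\lceil5N/\log N\rceil$ *padding bits*. Each of these bits is written as 01 or 10, and spare pairs are filled with 01. A cell filled in this way holds a digit. The tag cells have $O(N/\log N+k)$ positions.

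Let $i$ be a main position. A main position $j$ that is not the last one in its cell is a *pivot for $i$* if

- in the *symmetric case*, $j$ lies in a later cell than $i$;
- in the *general case*, $j$ lies in a different cell from $i$.

A *slot* is a triple $(i,j,c)$, where $j$ is a pivot for $i$ and $c$ is a main cell containing neither $i$ nor $j$. In the symmetric case the number of slots is

$$\tfrac12\,k(k-1)F(F-1)(F-2),\tag{2}$$

and in the general case it is twice this.

**Theorem 5.1** *Let $N$ exceed a suitable absolute constant, and assign an arbitrary digit to each slot. There is an integer matrix $D$ on the main and tag positions, with zero diagonal and symmetric in the symmetric case, such that the following holds whenever $j$ is a pivot for $i$.*

*(a) Some assignment $X$ of digits to these cells has $X_i=0$, index $j$, and $d_i(X)=0$.*

*(b) In every such assignment, each main cell $c$ containing neither $i$ nor $j$ holds the digit of slot $(i,j,c)$.*

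*Proof.* Let $P_i$ be the set of main and tag positions outside the cell of $i$. Call a vector in $\{0,1\}^{P_i}$ *valid* if all its cells are balanced. For each pivot $j$ we construct a *record* $x^{ij}\in\{0,1\}^{P_i}$ that consists of digits, has index $j$, and has the digit of slot $(i,j,c)$ in each cell $c$. It remains to choose the cell containing $j$ and the padding. We then find $D$, with row $i$ supported on $P_i$, such that the valid zeros of $d_i$ are exactly the records of $i$.

This gives (b). It also gives (a), since the cell of $i$ can be filled with a digit having $X_i=0$.

**Making the records independent.** Fix $i$, with pivots $j_1,\dots,j_b$, where $b\le N$. Consider the $b\times b$ matrix whose $t$th row is $x^{ij_t}$ restricted to the pivots. We make its leading principal minors nonzero one at a time.

For the cell containing $j_t$ in row $t$, take two digits that differ by exchanging the bit at $j_t$ with the last bit of the cell. Such digits exist because $k\ge6$. The last position is not a pivot, so the two choices give $t$th minors that differ by plus or minus the preceding minor. At least one choice therefore makes the $t$th minor nonzero. Thus the records of $i$ are linearly independent even when restricted to the pivots.

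**Excluding other vectors from their span.** We choose the padding so that the only valid vectors in the span of the records of $i$ are the records themselves.

If $\sum_j\lambda_jx^{ij}$ is valid, then summing over one cell gives $\sum_j\lambda_j=1$. If $\lambda$ has only one nonzero entry, the vector is a record. Let $\Lambda$ be the set of those $\lambda$ with sum 1 and at least two nonzero entries for which the combination is 0 or 1 at every main position. This set does not depend on the padding. A subspace of dimension $t$ contains at most $2^t$ zero-one vectors. By independence, then, $|\Lambda|\le2^N$, and at most $(2N)^t$ members of $\Lambda$ have exactly $t$ nonzero entries.

Choose all padding bits independently and uniformly. Fix $\lambda\in\Lambda$ with $t$ nonzero entries, and consider the first position of one padding pair. By the Littlewood–Offord inequality (Erdős 1945), at most $\binom t{\lfloor t/2\rfloor}$ subsets of $t$ nonzero reals have any given sum. So the combination is 0 or 1 at this position with probability at most

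$$2\binom t{\lfloor t/2\rfloor}2^{-t}.$$

This is at most $2/\sqrt t$, and at most $3/4$ for $t\ge3$. For $t=2$ the four subset sums are $0,a,1-a,1$ with $a\notin\{0,1\}$, so the probability is $1/2$.

The $\rho$ pairs are independent. Splitting at $t=\sqrt N$, the probability that some $\lambda\in\Lambda$ gives a zero-one vector is at most

$$\sqrt N\,(2N)^{\sqrt N}(3/4)^\rho+2^N\bigl(2N^{-1/4}\bigr)^\rho .$$

The first term tends to 0, and the second is at most $2^{\rho-N/4}$. So a suitable padding exists for large $N$. Fix one for each $i$.

**Choosing the weights.** Treat $D_{ij}$, for $i$ main and $j\in P_i$, as unknowns. In the symmetric case identify $D_{ji}$ with $D_{ij}$. All other entries are 0. For $y\in\mathbb Q^{P_i}$ define the linear form $\varphi_i(y)=\sum_jy(j)D_{ij}$ in these unknowns. Let $V$ be the rational solution space of all the equations $\varphi_i(x^{ij})=0$.

We claim that if $a$ is a main position, $x\in\{0,1\}^{P_a}$ is valid, and $\varphi_a(x)$ vanishes on $V$, then $x$ is a record of $a$. Such a form is a linear combination of the equations. Hence

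$$\sum_i\varphi_i(y_i)=0\tag{3}$$

identically, where $y_i$ lies in the span of the records of $i$ for $i\ne a$, and $y_a+x$ lies in the span of the records of $a$. By the choice of padding, it suffices to show that $y_a=0$. In the general case this is immediate, since different $i$ have disjoint sets of unknowns.

In the symmetric case, comparing coefficients in (3) gives $y_i(j)=0$ for tag positions $j$, and $y_i(j)=-y_j(i)$ for main positions $i,j$ in different cells. Suppose that $y_i\ne0$ for some $i\ne a$, and take such an $i$ in the latest possible cell. Then $y_i(j)=0$ for every $j\ne a$ in a later main cell.

Since $y_i$ is a combination of records, it has the same sum on every cell. The tag cells show that this sum is 0. So if $a$ lies in a later cell, $y_i(a)=0$ as well. Thus $y_i$ vanishes on all pivots for $i$, and independence gives $y_i=0$, a contradiction. Therefore $y_i=0$ for all $i\ne a$, and the coefficient relations give $y_a=0$. This proves the claim.

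The finitely many forms $\varphi_a(x)$, with $x$ valid and not a record of $a$, are thus all nonzero on $V$. Choose a rational point of $V$ at which none of them vanishes, and clear denominators. □

## 6 Simulating Turing Machines with Symmetric Nets

The two constructions combine to give our main result.

**Theorem 6.1** *Suppose that a Turing machine $M$ decides the inputs of length $n$ with $S$ bits of work space, in at most $T$ steps, using $A\ge1$ advice bits. Put*

$$Z=n+S+\log T+(2A)^{1/3}.$$

*Then a Hopfield net of size $Z+O(Z/\log Z)$ converges on all these inputs and accepts the same ones as $M$. The implied constant depends only on $M$. If the net need not be symmetric, $2A$ may be replaced by $A$.*

*Proof.* We may assume that $Z$ is large. Let $k=2\lceil\log^2Z\rceil$. There are $m=\binom k{k/2}-1$ digits, so a digit can encode $\kappa=\lfloor\log m\rfloor=k-O(\log k)$ bits by its rank. Ranks, their inverses and successors can be computed in time $k^{O(1)}$ (Cover 1973). Note that $\kappa\le k-1$ and $k/\kappa=1+O(1/\log Z)$.

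Take $F=\lceil(2A)^{1/3}/\kappa\rceil+2$ main cells. By (2), the slots hold at least $\frac12(\kappa(F-2))^3\ge A$ bits. Write the advice into them in lexicographic order, and take $D$ from Theorem 5.1. That theorem applies because $N\ge3k$ is large.

The counter cells are the main and tag cells, say $K_1$ in all, followed by $K_2=\lceil\log(T+1)/\kappa\rceil$ further cells. In addition, $\lceil S/\kappa\rceil$ memory cells hold the work tape of $M$. Extend $D$ by zeros.

The digits in the counter cells represent a number in base $m$, with cell 1 least significant. This number is initially 0. It can be *advanced* by one using RAISE instructions. Let $w_0<w_1$ be the two smallest balanced words, so that $w_1$ is the least digit. Let $h$ be the lowest cell not holding the greatest digit. If $h=1$, raise cell 1 to the next digit, leaving cell 2 as it is. Otherwise proceed as follows.

1. Raise cell $h$ to the next digit, and put $w_0$ in cell $h-1$.
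2. For $g=h-1,\dots,2$, raise cell $g$ from $w_0$ to $w_1$, and put $w_0$ in cell $g-1$.
3. Raise cell 1 from $w_0$ to $w_1$, leaving cell 2 as it is.

The register program keeps on its own tape the parameters of the register, the state and head positions of $M$, and the slot $(i,j,c)$ that contains the scanned advice bit. To simulate one step of $M$, it advances the counter at least once. It continues to advance until $X_i=0$, the index is $j$, and a PROBE reports $d_i(X)=0$. The main and tag cells run cyclically through all assignments of digits, so by Theorem 5.1(a) this takes at most $m^{K_1}$ advances. By Theorem 5.1(b), cell $c$ then holds the required part of the advice. The program completes the step with READ and WRITE instructions.

There are at most $Tm^{K_1}<m^{K_1+K_2}$ advances, so the counter never overflows. The program uses space $k^{O(1)}$. It makes only $Z^{O(1)}$ consecutive steps without a RAISE, which is less than $2^{k/2}$ because $2^{k/2}\ge Z^{\log Z}$. Hence Theorem 4.1 applies. The register has

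$$kK=\frac k\kappa\bigl((2A)^{1/3}+\log T+S\bigr)+O\Bigl(\frac N{\log N}+k\Bigr)=Z-n+O\Bigl(\frac Z{\log Z}\Bigr)$$

bits. The terms $O(K+n/k)+k^{O(1)}$ in Theorem 4.1 are also $O(Z/\log Z)$.

For the last assertion, use the general case of Theorem 5.1, which has twice as many slots. □

A halting machine repeats no configuration, so we may always take $\log T\le S+O(\log(n+S+A))$. Together with Theorem 3.1 this gives the following.

**Corollary 6.2** *For every function $s(n)\ge n$,*

$$\mathrm{HOP}(O(s))=\mathrm{SPACE}(O(s))/O(s^3).$$

Orponen's theorem is the union of these equalities over all polynomials $s$. The next two corollaries use the leading constant.

**Corollary 6.3** *Every Boolean function of $n$ variables is computed by a Hopfield net of size $(1+O(1/n))2^{(n+1)/3}$, and all but a vanishing fraction of these functions require size at least $(1-1/n)2^{(n+1)/3}$. Both statements hold for arbitrary nets with $2^{n/3}$ in place of $2^{(n+1)/3}$.*

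*Proof.* Use the truth table as advice in Theorem 6.1. Then $A=2^n$, while $S$ and $\log T$ are $O(n)$. For the lower bounds, (1) and its asymmetric counterpart show that nets below the stated sizes compute at most $2^{(1-1/n)2^n}$ functions when $n$ is large. □

In particular, the term $(2A)^{1/3}$ in Theorem 6.1 cannot be multiplied by any constant less than 1. The same constants govern nets of polynomial size.

**Corollary 6.4** *Let $s(n)$ be polynomially bounded with $n=o(s(n))$, and let $0<\varepsilon<1$.*

*(a) There is a language that, for all large $n$, has Hopfield nets of size $s(n)$ but none of size at most $(1-\varepsilon)s(n)$.*

*(b) There is a language that, for all large $n$, has convergent asymmetric nets of size $s(n)$ but no Hopfield nets of size at most $(2^{1/3}-\varepsilon)s(n)$.*

*Proof.* Put $A=\lfloor((1-\varepsilon/2)s)^3/2\rfloor$ for (a), and $A=\lfloor((1-\varepsilon/2)s)^3\rfloor$ for (b). For large $n$ we have $A\le2^n$. Each of the $2^A$ subsets of the first $A$ words of length $n$ is decided by table lookup, with $S$ and $\log T$ in $O(n)$. By Theorem 6.1, each has a net of size at most $s$ of the required kind. By (1), Hopfield nets of the excluded size accept fewer than $2^A$ sets. Choose a missing set for each large $n$. □

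The search in Theorem 6.1 takes time exponential in $A^{1/3}$. This is needed only for the constant.

**Proposition 6.5** *Under the assumptions of Theorem 6.1, the same inputs are accepted by a Hopfield net of size $(1+O(1/\log Z))(n+S+\log T)+O(A^{1/3})$ that converges within $T\cdot Z^{O(1)}$ updates.*

*Proof.* We extract bits from large weights, in the spirit of Bartlett *et al.* (1998). Let $a=\lceil A^{1/3}\rceil$, and write the advice as an $a\times a$ matrix of $a$-bit integers $b_{ij}$. Add to the controller of Theorem 4.1 a row selector and a column selector, each consisting of $a$ units of which one is active. Add also an $a$-bit number $\theta$ and $a$ comparison units. The $i$th comparison unit has weight $b_{ij}$ from the $j$th column unit. It fires exactly when row $i$ is selected and the selected entry is at least $\theta$.

A machine with $O(a)$ space now recovers any entry by binary search in $a^{O(1)}$ steps. The whole lookup therefore adds $O(a)$ units to the controller, and each of these costs three units in the Hopfield net.

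Omit the main and tag cells, keep at least two counter cells, and take $D=0$. For each step of $M$, the program advances the counter once, starts a lookup, and waits for its result. This takes $Z^{O(1)}$ program steps, and the rest of the proof of Theorem 6.1 is unchanged. □

## 7 Conclusion and Open Problems

We have determined the power of synchronous Hopfield nets of size $O(s)$, for every $s(n)\ge n$, when weights and convergence time are unrestricted. It is that of space $O(s)$ with $O(s^3)$ advice bits. When input length and work space are $o(s)$, a symmetric net of $s$ units can make use of $(1/2+o(1))s^3$ advice bits and no more. This is half of what an asymmetric net can use.

Several questions remain. We do not know whether the constant in $(2A)^{1/3}$ can be attained with polynomial slowdown, or under an adversarial asynchronous update order. Our tests depend on timing to notice that a unit has not changed. We also do not know whether the work space and the time counter must occupy separate units, as the sum $S+\log T$ suggests. Finally, symmetry costs a factor $2^{1/3}+o(1)$ in size for almost all functions, and it would be interesting to know whether some functions require a larger factor.
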